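# The proximal gradient method for Poisson control with $L^p$ cost: a sharp step-size threshold and non-stationary weak limit points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the proximal gradient method for tracking-type control of the Poisson equation in dimension at most three. The control cost is $\frac\alpha2u^2+\beta|u|^p$ with $\alpha,\beta>0$ and $0<p<1$, and the controls satisfy $|u|\le b$. The proximal parameter $L$ exceeds the Lipschitz constant of the gradient. We prove that, if measurable bounds $b$ are admitted, the method converges for all data if and only if $L\le(2/p-1)\alpha$. For every larger $L$ we construct a desired state, a bound $b\in L^\infty$ and an initial control such that the weak limit points of the iterates form an arc. All but one of them violate the first-order optimality condition. On a disc, and for the same values of $L$, we also construct iterates that rotate forever. This second example works without control bounds and for every constant bound not below the positive inflection point of the cost.

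**Keywords.** Proximal gradient method, sparse optimal control, nonconvex control cost, non-convergence

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded Lipschitz domain, and let $Su\in H^1_0(\Omega)$ be the solution of $-\Delta y=u$. We consider the sparse control problem
$$\min_{u\in L^2(\Omega),\ |u|\le b}\ J(u):=f(u)+\int_\Omega g(u(x))\,dx \tag{P}$$
with
$$f(u)=\tfrac12\|Su-y_d\|_{L^2}^2,\qquad g(u)=\tfrac\alpha2u^2+\beta|u|^p .$$
Here $\alpha,\beta>0$, $p\in(0,1)$, $y_d\in L^2(\Omega)$, and $b:\Omega\to(0,\infty]$ is measurable. Problems of this type were studied in [5]. Starting from a feasible $u_0$, the proximal gradient method computes
$$u_{k+1}\in\operatorname*{arg\,min}_{|u|\le b}\Big((\nabla f(u_k),u)_{L^2}+\tfrac L2\|u-u_k\|_{L^2}^2+\int_\Omega g(u)\,dx\Big), \tag{1.1}$$
where $L$ is larger than the Lipschitz constant $L_f$ of $\nabla f$. Fixed points of (1.1) are called $L$-stationary.

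For semi-algebraic problems in finite dimensions, bounded sequences of iterates converge [1]. Much less is known in $L^2(\Omega)$. We refer to [2] for convex control costs, to [9] for $p=0$, and to [6] for a survey.

The case $p\in(0,1)$ was analyzed by Natemeyer and Wachsmuth [7]. They show that weak limit points satisfy a convexified form of $L$-stationarity [7, Theorem 4.18]. Under the condition
$$L\le(2/p-1)\,\alpha, \tag{1.2}$$
they show that weak limit points are strong limit points in $L^1(\Omega)$, hence $L$-stationary [7, Corollary 5.2]. For larger $L$ they leave open whether this remains true, and even whether a weak limit point $u^*$ satisfies $J(u^*)\le\lim J(u_k)$. Their experiments point to a positive answer: the set on which $u_k$ takes nonzero values in the concave region of $g$ was observed to vanish in measure [7, Section 6].

We show that (1.2) is the exact threshold.

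- Under (1.2), the whole sequence converges in $L^2(\Omega)$ (Theorem 2.3). This is a short addition to [7].
- If (1.2) fails, there are $y_d$, $u_0$ and a bound $b\in L^\infty(\Omega)$ for which the weak limit points form an arc. Except for one endpoint, they are not stationary, and their objective values exceed $\lim J(u_k)$ (Theorem 4.3). This is the main result. It holds for every choice of $\Omega,\alpha,\beta,p$.
- If (1.2) fails, $\Omega$ is a disc, and $b\le\infty$ is a constant not below the positive inflection point of $g$, then for suitable $y_d$ and $u_0$ the iterates rotate forever (Theorem 5.2).

The initial controls in both examples are specially constructed. We make no claim about typical data or about $u_0=0$. The bound in Theorem 4.3 is uniformly close to a constant but discontinuous. We do not know whether non-stationary weak limit points occur for constant bounds.

The closest earlier construction is due to Park and Pego [8]. They obtain non-convergent solutions of the nonlocal equation $\partial_tu=-\varphi(u)+\int\varphi(u)$ for piecewise linear and cubic $\varphi$. We borrow their idea that small sets, leaving an unstable value at prescribed times, can push a solution along a curve of equilibria. In their equation the order of values is preserved, which makes bounded orbits precompact [3], so all limit points are equilibria.

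To destroy compactness we need two further ideas. First, the jump of the proximal map lets the small sets produce any prescribed source term of small variation (Section 3). Second, we use this source to split the control into two phases, merge them exactly, and split them again on a finer scale (Section 4).

**Notation.** Functions on subsets of $\Omega$ are extended by zero. Generic positive constants $C,c$ do not depend on the indices $j,k,m$ or on the point $x$. For a real sequence $r$ on $I=\{k',\dots,k''\}$ we put
$$|r|_I:=|r_{k''}|+\sum_{k'\le k<k''}|r_k-r_{k+1}|.$$
This norm dominates $\max_I|r_k|$.

## 2 Preliminary considerations

The following assumption holds throughout.

**Assumption A.** The set $\Omega\subset\mathbb R^n$, $n\le3$, is a bounded Lipschitz domain, $\alpha,\beta>0$, $p\in(0,1)$, and $L>L_f=\|S\|^2_{L^2\to L^2}$.

Put $K:=S^2$, so that $-\nabla f(u)=Sy_d-Ku$. Since $n\le 3$, the Green function $G(x,\cdot)$ is bounded and continuous as a map from $\Omega$ to $L^2(\Omega)$. Hence $K$ has a symmetric, positive, bounded and continuous kernel, and $K(x,\cdot)=SG(x,\cdot)$ is bounded in $H_0^1(\Omega)$. In particular,
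$$\|K\rho\|_{L^\infty}\le C_K\|\rho\|_{L^1}.$$
By interior regularity, $K$ maps $L^\infty(\Omega)$ continuously into $H^4_{\rm loc}(\Omega)\cap C^3(\Omega)$. We have $\Delta^2K\rho=\rho$, and $K\Delta^2\varphi=\varphi$ for compactly supported $\varphi\in H^4(\Omega)$.

**Lemma 2.1.** *Let a cube $Q\subset\Omega$ be divided into cubes of side $h$. If the mean of $\rho\in L^\infty(Q)$ over each of them has modulus at most $\eta$, then $\|K\rho\|_{L^\infty}\le C(\eta+h\|\rho\|_{L^\infty})$.*

*Proof.* By Poincaré's inequality, $K(x,\cdot)$ differs from its piecewise mean by at most $Ch$ in $L^2(Q)$. ∎

We will use Jentzsch's theorem: a symmetric integral operator with bounded positive kernel on a set of finite positive measure has a simple largest eigenvalue, with a positive eigenfunction. We will also use the Schauder–Tychonoff theorem: a continuous self-map of a nonempty compact convex subset of a locally convex Hausdorff space has a fixed point.

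### 2.1 The proximal map

Step (1.1) means that, for almost all $x$, the value $u_{k+1}(x)$ solves
$$\min_{|v|\le b}\ \tfrac L2v^2+g(v)-qv \tag{2.1}$$
with $b=b(x)$ and $q=Lu_k(x)-\nabla f(u_k)(x)$. For $v>0$ let $H(v):=Lv+g'(v)$, and put
$$a:=\Big(\frac{2\beta(1-p)}{L+\alpha}\Big)^{\frac1{2-p}},\qquad u_I:=\Big(\frac{\beta p(1-p)}{\alpha}\Big)^{\frac1{2-p}} .$$
We have $g'>0$ and $g'''>0$ on $(0,\infty)$, as well as $g''(u_I)=0$ and $H'(a)=(L+\alpha)(1-p/2)>0$. Condition (1.2) is equivalent to $a\ge u_I$. We write $H^{-1}$ for the inverse of $H$ on $[a,\infty)$.

**Lemma 2.2.** *Every nonzero solution $v$ of (2.1) satisfies $\min(a,b)\le|v|\le|q|/(L+\alpha)$. If $b>a$, then the unique solution is $0$ for $|q|<H(a)$, and it is $\min(b,H^{-1}(q))$ for $q>H(a)$.*

*Proof.* By symmetry let $q\ge0$ and $v>0$. The objective equals $v(\varphi(v)-q)$ with $\varphi(v)=\frac{L+\alpha}2v+\beta v^{p-1}$. The function $\varphi$ decreases strictly on $(0,a]$, and its minimum is $\varphi(a)=H(a)$.

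A positive solution satisfies $\varphi(v)\le q$. If it were smaller than $\min(a,b)$, increasing it would lower the objective. The first-order condition gives $(L+\alpha)v\le H(v)\le q$. Finally, the objective is strictly convex on $[a,\infty)$ with derivative $H-q$. ∎

We abbreviate $\Phi(v,z):=\min(b,H^{-1}(Lv+z))$. A real sequence $(w_k)$ is called a *trajectory* for $(z_k)$ and the bound $b$ if, for every $k$, the number $w_{k+1}$ is the unique solution of (2.1) with $q=Lw_k+z_k$.

### 2.2 Convergence up to the threshold

**Theorem 2.3.** *If (1.2) holds, then every sequence of iterates converges in $L^2(\Omega)$ to an $L$-stationary point $u^*$, and $J(u_k)\to J(u^*)$.*

*Proof.* The descent inequality
$$J(u_{k+1})\le J(u_k)-\tfrac{L-L_f}2\|u_{k+1}-u_k\|_{L^2}^2$$
holds for every $L>L_f$. It shows that $(u_k)$ is bounded and that $u_{k+1}-u_k\to0$ in $L^2(\Omega)$ and almost everywhere. Hence $z_k:=-\nabla f(u_k)$ is bounded in $L^\infty(\Omega)$, and Lemma 2.2 gives $|u_k|\le\max(|u_0|,C)$.

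By the same lemma, for almost all $x$ the values $u_k(x)$ eventually stay in one of the sets $\{0\}$ and $\pm[\min(a,b(x)),b(x)]$. Call this set $D(x)$. It is either a point or, since $a\ge u_I$, an interval on which $g$ is strictly convex. For large $k$, the first-order condition shows that $u_{k+1}(x)$ minimizes $g(v)-\zeta v$ over $D(x)$, where $\zeta=z_k(x)-L(u_{k+1}-u_k)(x)$. This minimizer depends continuously on $\zeta$.

Let a subsequence converge weakly to $u^*$. Along it, $z_k\to-\nabla f(u^*)$ pointwise. Thus the subsequence converges almost everywhere and in $L^2(\Omega)$, and $u^*(x)$ minimizes $g(v)+\nabla f(u^*)(x)v$ over $D(x)$. So $u^*$ is the unique minimizer of the strictly convex functional $J$ on $\{u:u(x)\in D(x)\text{ a.e.}\}$. It follows that the whole sequence converges. Passing to the limit in $J$ and in (2.1) completes the proof. ∎

## 3 Delayed switching in the scalar iteration

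In the constructions of Sections 3–5 we assume $L>(2/p-1)\alpha$, that is, $a<u_I$. For $z\in(g'(u_I),g'(a))$ the equation $g'(u)=z$ has two positive solutions, $u_-(z)\in(a,u_I)$ and $u_+(z)>u_I$. They are smooth in $z$, with $u_-'<0<u_+'$ and $u_-''>0$.

Fix $z_*$ in this interval, put $b_0:=u_-(z_*)$, and fix $b_1\in(b_0,u_I)$. The backward step
$$F(v,z):=v+(g'(v)-z)/L$$
satisfies $LF(v,z)+z=H(v)$. Put $\lambda:=H'(b_1)/L<1$ and
$$a_1:=a+\epsilon,\qquad a_2:=a-\epsilon,\qquad a_3:=\tfrac12\big(b_1+F(b_1,z_*)\big).$$
Let $\epsilon>0$ be small and $|z-z_*|\le\epsilon$. Since $g'(b_1)<z_*<g'(a)$, the map $F(\cdot,z)$ is an increasing $\lambda$-contraction from $[a-\epsilon,b_1]$ into $(a,b_1)$, and
$$0<z<La_1+z<H(a),\qquad La_3+z>H(b_1). \tag{3.1}$$

Let $|z_k-z_*|\le\epsilon$ for all $k$. For $i\in\{1,2,3\}$ and a switching time $j$, define $\tilde w_j:=a_i$ and $\tilde w_k:=F(\tilde w_{k+1},z_k)$ for $k<j$. We define $w_k^{i,j}$ by the following table.

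| | $k<j$ | $k=j$ | $k>j$ |
|---|---|---|---|
| $i=1$ | $\tilde w_k$ | $a_1$ | $0$ |
| $i=2$ | $\tilde w_k$ | $0$ | $0$ |
| $i=3$ | $\tilde w_k$ | $a_3$ | $b_1$ |

Let $d_k^{i,j}:=w_k^{i,j}-w_{j+1}^{i,j}$ be the deviation from the final value. In the reference case $\epsilon=0$, $z_k\equiv z_*$, the increment $w^{i,j}_k-w^{i,j}_{k+1}$ depends only on $i$ and $l=j-k$. We denote it by $\sigma^i_l$, $l\ge0$. Then $|\sigma_l^i|\le C\lambda^l$. The constants in this section do not depend on $\epsilon$.

**Lemma 3.1.** *The sequences $w^{1,j},w^{2,j}$ are trajectories for $(z_k)$ and every bound $b\ge b_1$. The sequence $w^{3,j}$ is a trajectory for $b=b_1$. Each $w_k^{i,j}$ is a $C$-Lipschitz function of $(z_l)_{l<j}$ in the maximum norm. For $k\le j$,*
$$|w_k^{i,j}-w_{k+1}^{i,j}-\sigma^i_{j-k}|\le C\epsilon(1+j-k)\lambda^{j-k}+C\sum_{l=k}^{j-1}\lambda^{l-k}|z_{l+1}-z_l|. \tag{3.2}$$

*Proof.* For $k<j$ we have $Lw_k^{i,j}+z_k=H(\tilde w_{k+1})$. This exceeds $H(a)$, except for $i=2$ and $k=j-1$, where it lies in $(0,H(a))$. Together with (3.1) and Lemma 2.2, this proves the claims on trajectories. The Lipschitz bound holds because $F$ is a contraction.

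For the same reason, $\tilde w_k$ differs from its reference value by at most $C\epsilon$. This gives (3.2) for $k\ge j-1$. For $k\le j-2$,
$$\tilde w_k-\tilde w_{k+1}=\ell_k(\tilde w_{k+1}-\tilde w_{k+2})+(z_{k+1}-z_k)/L,$$
where $\ell_k\in[0,\lambda]$ is a mean value of $H'/L$ and differs from its reference value by at most $C\epsilon$. Subtracting the reference recursion and iterating proves (3.2). ∎

Let $\mathcal W$ be the algebra of power series in $t$ with absolutely summable real coefficients. Let $\mathcal W_+$ be the cone of series with nonnegative coefficients. Put $\Sigma_i(t):=\sum_{l\ge0}\sigma_l^it^l$.

**Lemma 3.2.** *There are $\pi_1,\pi_2\in\mathcal W$ and $\pi_1^\pm,\pi_2^\pm,\pi_3^\pm\in\mathcal W_+$ such that*
$$\pi_1\Sigma_1+\pi_2\Sigma_2=1,\qquad\sum_{i=1}^3\pi_i^\pm\Sigma_i=\pm1 .$$

*Proof.* In the reference case $w^{1,j}$ and $w^{2,j}$ differ only at $k=j$, by the amount $a$. Hence $\Sigma_1-\Sigma_2=a(1-t)$. Moreover $\Sigma_1(1)=b_0>0$, and $(b_0-\Sigma_1)/(1-t)\in\mathcal W$ by the exponential decay of the coefficients. This gives the first identity.

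The backward iterates of $a$ increase to $b_0$, and those of $a_3$ decrease to $b_0$. So $\Sigma_1,\Sigma_2,-\Sigma_3\in\mathcal W_+$, and $c:=-\Sigma_3(0)=b_1-a_3>0$. For $i=1,2$,
$$-c\,\Sigma_i=(-\Sigma_3-c)\,\Sigma_i+\Sigma_i\,\Sigma_3 .$$
Thus the cone $\sum_i\mathcal W_+\Sigma_i$ contains $\pm\Sigma_1$ and $\pm\Sigma_2$. It therefore contains the ideal they generate, and hence $\pm1$. ∎

**Corollary 3.3.** *Let $\epsilon>0$ be sufficiently small. Let $I=\{k',\dots,k''\}$, and suppose that $|z_k-z_*|\le\epsilon$ for all $k$ and $\sum_{k'\le k<k''}|z_{k+1}-z_k|\le\epsilon$. Then every real sequence $r$ on $I$ can be written as*
$$r_k=\sum_{i=1}^3\sum_{j\in I}\mu^{i,j}d_k^{i,j}\quad(k\in I),\qquad\mu^{i,j}\ge0,\qquad\sum_{i,j}\mu^{i,j}\le C|r|_I .$$
*The weights depend continuously on $(r,z)$. Neither $C$ nor the required smallness of $\epsilon$ depends on $I$.*

*Proof.* Put $r_{k''+1}:=0$ and identify $r$ with $\hat r=\sum_{k\in I}(r_k-r_{k+1})t^{k''-k}$, taken modulo $t^{k''-k'+1}$. Then $|r|_I$ is the $\ell^1$-norm of the coefficients. In the reference case $d^{i,j}$ corresponds to $t^{k''-j}\Sigma_i$.

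Split $\hat r=\hat r^+-\hat r^-$ coefficientwise. Let $\mu^{i,j}(r)$ be the coefficient of $t^{k''-j}$ in $\hat r^+\pi_i^++\hat r^-\pi_i^-$. These weights are nonnegative, have sum at most $C|r|_I$, and represent $r$ exactly in the reference case. In general, summing (3.2) over $k$ gives
$$\Big|r-\sum_{i,j}\mu^{i,j}(r)\,d^{i,j}\Big|_I\le C\epsilon|r|_I\le\tfrac12|r|_I .$$
Repeat the construction with the remainder and add up the weights. The resulting series of continuous functions converges geometrically. ∎

## 4 Weak limit points that are not stationary

The construction uses three kinds of sets. On a Cantor set $A$, the iterates oscillate on finer and finer scales. On a small set $R$, the bound is chosen so that these oscillations can grow without changing the objective in the limit. In the gaps of the Cantor construction, the trajectories of Section 3 drive the motion.

### 4.1 The sets

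Let $Q\Subset\Omega$ be a cube of side $2h_0$ with $C_K|Q|<2|g''(a)|$. Choose $h_m$ such that
$$h_m/h_{m+1}\in2^{m+3}\mathbb N,\qquad h_{m+1}\le\exp(-h_m^{-7}). \tag{4.1}$$
Let $\mathcal D_m$ be the partition of $Q$ into cubes of side $h_m$. Let $E_m$ consist of the points at distance less than $2^{-m-2}h_m$ from the boundary of their cube in $\mathcal D_m$. Up to a null set, $E_m$ is a union of cubes of the grid of side $2h_{m+1}$. Its complement fills the fraction $(1-2^{-m-1})^n$ of each $D\in\mathcal D_m$, and the product of these fractions is positive.

Consequently, the disjoint sets $G_m:=E_m\setminus\bigcup_{l>m}E_l$ satisfy
$$|G_m\cap D|\ge c\,2^{-m}|D|\qquad(D\in\mathcal D_m). \tag{4.2}$$
Take two different cubes $Q_1,Q_2\in\mathcal D_0$ and put
$$A:=Q_1\setminus\bigcup_mE_m,\qquad A':=Q_2\setminus\bigcup_mE_m .$$
Both sets have positive measure. For $m\ge1$, let $P_m$ be the part of $A$ in those cubes of $\mathcal D_m$ whose first grid index is even. Then $\chi_{P_m}-\frac12\chi_A$ has mean zero on each cube of the grid of side $2h_m$.

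There are smooth functions $0\le\psi_m\le1$, supported in $Q_1\setminus E_0$, with
$$\psi_m=1\text{ on }P_m,\qquad\psi_m=0\text{ on }A\setminus P_m,\qquad\|\psi_m\|_{C^4}\le C(2^m/h_m)^4\le Ch_m^{-5}.$$
We also fix $\psi_0\in C_c^\infty(Q_1)$ with $0\le\psi_0\le1$ and $\psi_0=1$ on $A$.

Let $\kappa\le C_K|Q|$ be the largest eigenvalue of $K$ on $L^2(A)$. By the choice of $Q$, there is $\hat z\in(g'(u_I),g'(a))$ with $u_-'(\hat z)=-2/\kappa$. Note that $u_\pm(\hat z)\to u_I$ as $|Q|\to0$.

### 4.2 A curve of two-phase mixtures

**Lemma 4.1.** *For every sufficiently small $\delta>0$ there are*

- *a measurable set $R\subset A'$ with $|R|\le\delta$,*
- *a $C^{1,1}$ curve $[0,\bar s]\ni s\mapsto z^s\in C(\bar Q)$, $\bar s>0$, starting at a constant $z_*$, with $|z^s-\hat z|\le\delta$ and $\partial_sz^s\ge c>0$,*
- *a measurable function $b$ on $R$ with $u_+(z_*)\le b\le u_+(\hat z+\delta)$,*

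*such that, with $b_0=u_-(z_*)$, the functions*
$$U^s:=\tfrac12\big(b_0+u_-(z^s)\big)\chi_A+\min\big(b,u_+(z^s)\big)\chi_R$$
*satisfy*
$$z^s=z_*-K(U^s-U^0)\quad\text{on }\bar Q. \tag{4.3}$$
*Moreover, $s\mapsto U^s$ is of class $C^{1,1}$ with values in $L^1(Q)$.*

*Proof.* Cutting $A'$ by hyperplanes $x_1=\text{const}$, choose increasing sets $R_t\subset A'$ with $|R_t|=t$. For $z\in C(\bar Q)$ near $\hat z$ and small $t\ge0$, define an operator on $C(\bar Q)$ by
$$T(z,t)\phi:=-K\big(W(z,t)\phi\big),\qquad W(z,t):=\tfrac12u_-'(z)\chi_A+u_+'(z)\chi_{R_t}.$$
The map $W$ is Lipschitz into $L^1(Q)$, so $T$ is Lipschitz in operator norm.

By Jentzsch's theorem, the compact operator $T(\hat z,0)=\kappa^{-1}K\chi_A$ has the algebraically simple eigenvalue $1$. Its eigenfunction $\phi_0$ is positive on $\bar Q$. We normalize $\int_A\phi_0^2=1$; the left eigenvector is $\phi\mapsto\int_A\phi_0\phi$. By the implicit function theorem, this eigenpair depends smoothly on the operator. We obtain Lipschitz maps $\Lambda(z,t)$ and $\phi(z,t)$ with $T\phi=\Lambda\phi$ and $\phi_0/2\le\phi\le2\phi_0$. For two arguments tending to $(\hat z,0)$, the corresponding values satisfy
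$$\Lambda_2-\Lambda_1=-\kappa\int_Q(W_2-W_1)\phi_0^2\,dx+o(\|W_2-W_1\|_{L^1}).$$

This has two consequences near $(\hat z,0)$. Since $u_+'>0$, the eigenvalue $\Lambda$ decreases in $t$ at a rate bounded away from zero. Since $u_-''>0$ and $|R_t|$ is small, $\Lambda$ also decreases strictly when $z$ is increased by a positive function $\zeta$ with $\min\zeta/\max\zeta\ge\min\phi_0/(4\max\phi_0)$.

Take a constant $z_*<\hat z$ close to $\hat z$. Then $\Lambda(z_*,0)>1$. For $z$ near $z_*$, the equation $\Lambda(z,t)=1$ therefore has a unique small solution $t(z)>0$. It is Lipschitz in $z$, and $t(z_*)\to0$ as $z_*\to\hat z$. Let $z^s$ solve
$$\partial_sz^s=\phi\big(z^s,t(z^s)\big),\qquad z^s|_{s=0}=z_*$$
on a short interval $[0,\bar s]$. The right-hand side is Lipschitz, so the solution exists and is $C^{1,1}$. By the two monotonicity properties, $t(z^s)$ is strictly decreasing.

Put $R:=R_{t(z_*)}$. For $x\in R$ define
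$$s(x):=\sup\{s\le\bar s:x\in R_{t(z^s)}\},\qquad b(x):=u_+\big(z^{s(x)}(x)\big).$$
As $u_+(z^s(x))$ increases with $s$, the minimum in $U^s(x)$ equals $u_+(z^s(x))$ for $s\le s(x)$ and is constant afterwards. Hence $\partial_sU^s=W(z^s,t(z^s))\,\partial_sz^s$, which is Lipschitz into $L^1(Q)$. The eigenvalue equation now reads $\partial_sz^s=-K\partial_sU^s$. Integration gives (4.3). ∎

We now fix the parameters. Put $\gamma:=\frac12g''(u_+(\hat z))>0$ and $\theta:=(L/(L+\gamma))^{1/2}<1$. Choose $\delta$ so small that $Z:=[\hat z-2\delta,\hat z+2\delta]$ lies in $(g'(u_I),g'(a))$ and
$$g''(u_+(\min Z))\ge\gamma,\qquad C_K\delta\le L(1-\theta)/4 .$$
Apply Lemma 4.1 and put $b_2:=u_+(z_*)$. At points of $R$ and for $z\in Z$, the map $\Phi(\cdot,z)$ leaves $[u_+(\min Z),b]$ invariant. On this interval,
$$|\Phi(v,z)-\Phi(v',z')|\le\theta^2\big(|v-v'|+|z-z'|/L\big)\qquad(z,z'\in Z). \tag{4.4}$$

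Choose $b_1\in(b_0,u_I)$ and $\epsilon\le\delta$ as in Corollary 3.3. Complete the definition of the bound by
$$b:=b_0\text{ on }A,\qquad b:=b_1\text{ on }\Omega\setminus(A\cup R).$$
If $Q$ and $\delta$ are small, then $b$ is uniformly close to $u_I$. Finally, extend the constant $z_*$ from $\bar Q$ to a function $z^0\in C_c^\infty(\Omega)$ with $0\le z^0\le z_*$, and put $z^s:=z^0-K(U^s-U^0)$ on $\Omega$.

Below we decrease $\bar s$, keeping $b$ fixed, and choose a large integer $m_0$. The constants do not depend on these two choices.

### 4.3 Approximate iterates

We first replace the mixture on $A$ by the pattern $P_m$:
$$U_m^s:=U^s+(\chi_{P_m}-\tfrac12\chi_A)\big(u_-(z^s)-b_0\big),\qquad z_m^s:=z^0-K(U_m^s-U^0).$$
Thus $U^s_m=u_-(z^s)$ on $P_m$ and $U_m^s=b_0$ on $A\setminus P_m$. The functions $z^s$ and $\partial_sz^s$ are uniformly Lipschitz on $\bar Q$. So Lemma 2.1 yields
$$\|z_m^s-z^s\|_{L^\infty}+\|\partial_sz_m^s-\partial_sz^s\|_{L^\infty}\le Ch_m. \tag{4.5}$$
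In particular, $\partial_sz_m^s\ge c$ and $z_m^s\ge z_*$ on $\bar Q$ for $m\ge m_0$. The curves $s\mapsto z_m^s\in C(\bar Q)$ are uniformly $C^{1,1}$.

Next we divide time into stages $I_m=\{k_m,\dots,k_{m+1}-1\}$, $m\ge m_0$, and assign a tolerance $\eta_k$ to each step. Put
$$N_m:=\lceil h_m^{-6}\rceil,\quad\omega_m:=\frac{\bar s}{N_m},\quad c_A:=\min\Big(\frac1L,\frac1{4C_K|Q|}\Big),\quad\Gamma:=\max\Big(2,\frac2{c_AH'(a)}\Big).$$
The first $2N_m$ indices of $I_m$ are called *active*, and the others form the *pause*. Start with $k_{m_0}=0$ and $\eta_0=h_{m_0}\Gamma^{-2N_{m_0}}$. Set $\eta_{k+1}=\Gamma\eta_k$ for active $k$, and $\eta_{k+1}=\theta\eta_k$ in the pause. Let $k_{m+1}$ be the first index after $k_m+2N_m$ with $\eta_k\le h_{m+1}\Gamma^{-2N_{m+1}}$.

Then $\theta h_m\Gamma^{-2N_m}\le\eta_{k_m}\le h_m\Gamma^{-2N_m}$. For large $m_0$, condition (4.1) gives
$$\sum_{k\in I_m}\eta_k\le Ch_m,\qquad h_{m+1}\le h_m\eta_k\quad\text{for all }k\le k_m+2N_m . \tag{4.6}$$
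Moreover, the length $M$ of the pause of stage $m$ satisfies $\theta^M\le h_{m+1}$.

For active $k\in I_m$ put $s_k:=\omega_m\min(k-k_m,\,k_m+2N_m-k)$. In the pauses put $s_k:=0$. So in each stage $s_k$ runs from $0$ to $\bar s$ and back. For $k\in I_m$ define $v_k:=u_-(z_m^{s_k})\le b_0$ on $\bar Q$, and
$$\bar z_k:=z_m^{s_{k+1}}+\varphi_k,\qquad\varphi_k:=\begin{cases}L\psi_m\,(v_{k+1}-v_k)&\text{if $k$ is active},\\ 2\eta_k\psi_0&\text{in the pause.}\end{cases}$$
The functions $\bar z_k$ are uniformly Lipschitz on $\bar Q$, and
$$\big|(\bar z_k(x)-z_*)_k\big|_{I_m}\le C(\bar s+h_m)\qquad(x\in\bar Q). \tag{4.7}$$

The approximate iterates $\bar u_k$ are defined on $A\cup R$. For $k\in I_m$ put $\bar u_k:=v_k$ on $P_m$ and $\bar u_k:=b_0$ on $A\setminus P_m$. On $R$ put $\bar u_0:=b_2$ and
$$\bar u_{k+1}=\Phi(\bar u_k,\bar z_k). \tag{4.8}$$
Equation (4.8) also holds on $A$. Indeed, for active $k$ we have $Lv_k+\bar z_k=H(v_{k+1})$ on $P_m$. In all other cases $\bar u_k=\bar u_{k+1}=b_0$ and $\bar z_k\ge z_*=g'(b_0)$.

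**Lemma 4.2.** *There are $r_k\in L^\infty(Q)$ such that*
$$\bar z_k=z^0-K(\bar u_k-U^0+r_k),\qquad\big|(r_k(x))_k\big|_{I_m}\le Ch_m\quad\text{for almost all }x.$$
*Moreover, $\|\bar u_k-U_m^{s_k}\|_{L^\infty}\le Ch_m$ for $k\in I_m$.*

*Proof.* The identity holds with $r_k:=(U_m^{s_{k+1}}-\bar u_k)-\Delta^2\varphi_k$. We estimate the two terms separately; the bound on the first also gives the last claim. For $\xi\in C^{1,1}[0,\bar s]$ we use
$$|(\xi(s_k))_k|_{I_m}\le C\|\xi\|_{C^1},\qquad|(\xi(s_{k+1})-\xi(s_k))_k|_{I_m}\le C\omega_m\|\xi\|_{C^{1,1}} . \tag{4.9}$$

*The term $\Delta^2\varphi_k$.* The pause contributes at most $Ch_m$ by (4.6). For the active part, note that $s\mapsto z_m^s$ is uniformly $C^{1,1}$ with values in $C^3(Q_1\setminus E_0)$. Indeed, $\chi_AU_m^s$ is $C^{1,1}$ into $L^\infty$. The function $\chi_RU_m^s$ is $C^{1,1}$ into $L^1$, and its image under $K$ is biharmonic in $Q_1$. In addition, $\Delta^2z_m^s=-\chi_{P_m}(u_-(z^s)-b_0)$ in $Q_1$.

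By the chain rule, $\Delta^2(\psi_mu_-(z_m^s))$ involves fourth derivatives of $z_m^s$ only through $\Delta^2z^s_m$. Hence it is $C^{1,1}$ in $s$ with norm at most $Ch_m^{-5}$. By (4.9), the contribution is at most $Ch_m^{-5}\omega_m\le Ch_m$.

*The first term on $A$.* It vanishes outside $P_m$. On $P_m$ it equals
$$[u_-(z^{s_{k+1}})-u_-(z^{s_k})]+[u_-(z^{s_k})-u_-(z_m^{s_k})],$$
and (4.5) and (4.9) apply.

*The first term on $R$.* Fix $x\in R$, and put $\xi(s):=u_+(z^s(x))$ and $\xi_m(s):=u_+(z_m^s(x))$. Both derivatives lie in $[c,C]$, and $\|\xi-\xi_m\|_{C^1}\le Ch_m$. Thus $\min(b,\xi)-\min(b,\xi_m)$ has a bounded derivative, which is $O(h_m)$ outside an interval of length $O(h_m)$. So this function and its variation are $O(h_m)$.

With $\zeta_k:=\xi_m(s_k)$, it remains to estimate $\bar u_k-\min(b,\zeta_{k+1})$. Note that $\bar z_k(x)=g'(\zeta_{k+1})$, and put
$$\tilde u_k:=\min\Big(b,\ \zeta_k-L\,\frac{\zeta_{k+1}-\zeta_k}{g''(\zeta_k)}\Big).$$
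Consider the defects $\tilde u_{k+1}-\Phi(\tilde u_k,\bar z_k)$ and the increments of $\tilde u_k-\min(b,\zeta_{k+1})$. Both are always $O(\omega_m)$, and both vanish in the pause.

Call an active index exceptional if $|\zeta_k-b|\le C\omega_m$, or if it is within two steps of a corner of $k\mapsto s_k$. Since $\xi_m'\ge c$, the number of exceptional indices is bounded. At the other active indices, both quantities vanish if $\zeta_k>b$, and they are $O(\omega_m^2)$ by Taylor expansion if $\zeta_k<b$. Hence the sums of their moduli over the stage are $O(\omega_m)$. By (4.4),
$$\sum_{k\in I_m}|\bar u_k-\tilde u_k|\le C\big(\omega_m+|\bar u_{k_m}-b_2|\big).$$
The last term vanishes for $m=m_0$. For $m>m_0$ it is at most $Ch_m$, by (4.4) and the length of the preceding pause. ∎

### 4.4 Exact iterates

**Theorem 4.3.** *Let Assumption A hold, and let $L>(2/p-1)\alpha$. Then there are $y_d\in H_0^1(\Omega)$, a bound $b\in L^\infty(\Omega)$ with $\|b-u_I\|_{L^\infty}$ arbitrarily small, and a feasible $u_0$ with the following properties. Every subproblem (1.1) has a unique solution. The weak limit points of $(u_k)$ in $L^2(\Omega)$ form an arc $(u^s)_{s\in[0,\bar s]}$. There is a set $A$ of positive measure such that, for every $s\in(0,\bar s]$:*

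1. *$0<u^s<b$ and $\nabla f(u^s)+g'(u^s)<0$ on $A$. In particular, $u^s$ is not $L'$-stationary for any $L'\ge0$.*
2. *$J(u^s)>\lim_{k\to\infty}J(u_k)$.*
3. *No subsequence of $(u_k)$ converges to $u^s$ in $L^1(\Omega)$.*

*Proof.* We obtain the sequence of negative gradients as a fixed point. Let $\mathcal Z$ be the set of sequences $z=(z_k)_{k\ge0}$ in $C(\bar Q)$ with
$$\|z_k-\bar z_k\|_{C(\bar Q)}\le\eta_k,\qquad\operatorname{Lip}(z_k)\le C_0 .$$
Here $C_0$ bounds the Lipschitz constants on $\bar Q$ of all $\bar z_k$, and of all $K\rho$ with $|\rho|\le\|b\|_{L^\infty}$. The set $\mathcal Z$ is nonempty, convex, and compact in the product topology.

Let $I_m^+$ be the union of $I_m$ and the preceding pause, with $I^+_{m_0}:=I_{m_0}$. By (4.6) and (4.7), we can choose $\bar s$ and $m_0$ such that $(z_k(x))_k$ satisfies the hypotheses of Corollary 3.3 on every $I_m^+$, for all $z\in\mathcal Z$ and $x\in\bar Q$. Fix $z\in\mathcal Z$.

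*Step 1: the sets $A$ and $R$.* On $A\cup R$ define $\hat u_0:=U^0$ and $\hat u_{k+1}:=\Phi(\hat u_k,z_k)$. Since $\eta_{k+1}\ge\theta\eta_k$, induction with (4.4) gives
$$|\hat u_k-\bar u_k|\le\frac{\eta_k}{L(1-\theta)}\quad\text{on }R .$$

We claim that $|\hat u_k-\bar u_k|\le c_A\eta_k$ on $A$. Suppose this holds for some $k$. Then $L\hat u_k+z_k$ differs from $L\bar u_k+\bar z_k\ge H(u_-(\max Z))$ by at most $2\eta_k$. For large $m_0$ it therefore exceeds $H(a)$. If $k$ is active, we obtain
$$|\hat u_{k+1}-\bar u_{k+1}|\le2\eta_k/H'(a)\le c_A\eta_{k+1}.$$
If $k$ lies in a pause, then $L\bar u_k+\bar z_k=H(b_0)+2\eta_k$. Hence $\hat u_{k+1}=b_0=\bar u_{k+1}$, so the bound erases the error. This proves the claim.

Thus $(\hat u_k(x))_k$ is a trajectory for every $x\in A\cup R$. By the choice of $\delta$ and $c_A$,
$$\|K(\hat u_k-\bar u_k)\|_{L^\infty}\le\eta_k/2 . \tag{4.10}$$

*Step 2: the gaps.* Put $r_k^m:=r_k$ for $k\in I_m$, and $r_k^m:=0$ otherwise. Let $D\in\mathcal D_{m+2}$ have centre $x_D$. Apply Corollary 3.3 on $I_m^+$, with the sequence $(z_k(x_D))_k$, to the means of $r^m_k$ over $D$. By Lemma 4.2, the resulting weights $\mu^{i,j}$ have sum at most $Ch_m$.

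By (4.2), for large $m_0$ there are disjoint sets $D^{i,j}\subset D\cap G_{m+2}$ of measure $\mu^{i,j}|D|$. We take consecutive slices orthogonal to the $x_1$-axis, in a fixed order. Their characteristic functions then depend continuously in $L^1$ on the weights. Define
$$\rho_k^m(x):=d_k^{i,j}(x)\qquad(x\in D^{i,j},\ k\ge0),$$
where $d^{i,j}(x)$ is computed from $(z_k(x))_k$. Then $\|\rho_k^m\|_{L^1}\le Ch_m$.

We estimate $\|K(\rho_k^m-r_k^m)\|_{L^\infty}$ in three cases.

- If $k$ comes after $I_m^+$, both functions vanish.
- If $k\in I_m^+$, their means over each $D$ differ by at most $Ch_{m+2}$, by the Lipschitz bound in Lemma 3.1. Lemma 2.1 and (4.6) give the bound $Ch_{m+2}\le Ch_{m+1}\eta_k$.
- If $k$ comes before $I_m^+$, then $m>m_0$ and $r_k^m=0$. By (4.6) we get the bound $Ch_m\le Ch_{m-1}\eta_k$.

For large $m_0$, the sum $\rho_k:=\sum_m\rho_k^m$ therefore satisfies
$$\|K(\rho_k-r_k)\|_{L^\infty}\le Ch_{m_0}\eta_k\le\eta_k/2 . \tag{4.11}$$

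*Step 3: the fixed point.* Define
$$\mathcal T(z)_k:=z^0-K(\hat u_k-U^0+\rho_k).$$
By Lemma 4.2, (4.10), (4.11) and the choice of $C_0$, the restrictions to $\bar Q$ form an element of $\mathcal Z$. Each $\hat u_k$ and each $\rho_k^m$ depends continuously in $L^1$ on finitely many $z_l$, and the series for $\rho_k$ converges in $L^1$ uniformly on $\mathcal Z$. So $\mathcal T$ is continuous and has a fixed point $z$.

For this $z$, define $u_k:=\hat u_k$ on $A\cup R$, $u_k:=w_k^{i,j}$ on the sets $D^{i,j}$, and $u_k:=0$ elsewhere. Let $G^*$ be the union of all sets $D^{3,j}$ of all stages, and put
$$u^s:=U^s+b_1\chi_{G^*},\qquad y_d:=S(U^0+b_1\chi_{G^*})-\Delta z^0 .$$
Then $u_k=\hat u_k+\rho_k+b_1\chi_{G^*}$. Hence $-\nabla f(u_k)=\mathcal T(z)_k$, which equals $z_k$ on $\bar Q$. Likewise, $-\nabla f(u^s)=z^s$.

By Step 1 and Lemma 3.1, $(u_k(x))_k$ is a trajectory for $(-\nabla f(u_k)(x))_k$ on $A\cup R$ and on the sets $D^{i,j}$. The same holds on the rest of $\Omega$, because
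$$|\nabla f(u_k)|\le z_*+C(\bar s+h_{m_0})<H(a)$$
for small $\bar s$ and large $m_0$. So $(u_k)$ is the uniquely determined sequence of iterates starting at $u_0$.

*Step 4: the limit points.* For $k\in I_m$, Lemma 4.2 and Steps 1 and 2 give
$$\|u_k-U_m^{s_k}-b_1\chi_{G^*}\|_{L^1}\le Ch_m .$$
The iterates are uniformly bounded, and $\chi_{P_m}\rightharpoonup\frac12\chi_A$. Thus $u_k\rightharpoonup u^s$ along every subsequence with $s_k\to s$. The accumulation points of $(s_k)$ fill $[0,\bar s]$, which identifies all weak limit points.

Let $s>0$. On $A$ we have $a<u_-(z^s)<u^s<b_0<u_I$. Since $g'$ decreases strictly on $(0,u_I)$, it follows that $g'(u^s)<z^s$. This is claim 1.

The sequence $(J(u_k))$ is decreasing. Along a subsequence with $s_k\to s$ we have $f(u_k)\to f(u^s)$, so
$$J(u^s)-\lim_{k\to\infty}J(u_k)=\int_A\Big[g\Big(\frac{b_0+u_-(z^s)}2\Big)-\frac{g(b_0)+g(u_-(z^s))}2\Big]dx .$$
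This is positive because $g$ is strictly concave on $(0,u_I)$, which proves claim 2. Claim 3 follows, since $J$ is continuous along uniformly bounded sequences that converge in $L^1(\Omega)$. ∎

On $A$, the limit $u^s$ is the midpoint of two fixed points of the scalar iteration. So the convex hull in the stationarity condition of [7] cannot be removed for problem (P) with measurable bounds. Theorems 2.3 and 4.3 together give the following characterization.

**Corollary 4.4.** *Under Assumption A, condition (1.2) is equivalent to each of the following statements. Each is understood to hold for all $y_d\in L^2(\Omega)$, all measurable bounds $b>0$, and all sequences of iterates with feasible $u_0$.*

1. *The iterates converge in $L^2(\Omega)$.*
2. *The iterates converge weakly in $L^2(\Omega)$.*
3. *Every weak limit point is $L$-stationary.*
4. *Every weak limit point $u^*$ satisfies $J(u^*)\le\lim J(u_k)$.*

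*In particular, if $\alpha\le\frac p{2-p}L_f$, then no $L>L_f$ guarantees any of these properties.*

## 5 Divergence for constant bounds and without bounds

Let $\Omega\subset\mathbb R^2$ be a disc centred at the origin, with polar coordinates $(r,\vartheta)$. Rotational symmetry now supplies a curve of stationary points, so the bound need not be adapted. We write $\mathcal R_\vartheta$ for the rotation of functions by the angle $\vartheta$. For a set $B$, let $K_B$ be the operator $K$ acting on functions on $B$.

**Lemma 5.1.** *There are a concentric annulus $B\Subset\Omega$ and $\hat c\in(a,u_I)$ with the following properties.*

1. *The number $\kappa:=-g''(\hat c)$ is an eigenvalue of $K_B$. Its eigenspace $Y$ is spanned by $\phi(r)\cos\vartheta$ and $\phi(r)\sin\vartheta$ for some $\phi>0$. In $\Omega$, the operator $K$ maps these functions to $\Psi(r)\cos\vartheta$ and $\Psi(r)\sin\vartheta$, with $\Psi(r)>0$ for $r>0$.*
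2. *Arbitrarily close to $(\hat c,0)$ in $\mathbb R\times C(\bar B)$ there are pairs $(c_0,V)$, with $V\in C^3(\bar B)$ not radial, such that*
$$g'(c_0+V)-g'(c_0)+K_BV=0 . \tag{5.1}$$

*Proof.* On the angular mode $l\ge0$, the operator $S$ acts through the Green function of $-\partial_r^2-r^{-1}\partial_r+l^2r^{-2}$. By the maximum principle, this function is positive and strictly decreasing in $l$. The corresponding kernels $K_l(r,r')$ of $K$ inherit these properties, and they are continuous. By Jentzsch's theorem, the largest eigenvalue of $K_l$ on the radial interval of $B$ is simple, and it decreases strictly with $l$. Let $\kappa$ be this eigenvalue for $l=1$.

Let $B$ have width $w\to0$ around a fixed circle. Then $\kappa$ has exact order $w$. The second radial eigenvalue is $o(w)$, since $K_0$ differs from a constant by $o(1)$. For small $w$, the eigenspace is therefore as claimed, and $\kappa<|g''(a)|$. The latter inequality determines $\hat c$.

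For part 2 we use the theorem of Crandall and Rabinowitz [4]. It concerns a smooth map $\mathcal F$ with $\mathcal F(\cdot,0)=0$. Suppose that $\mathcal F_V(\hat c,0)$ is Fredholm of index zero with kernel $\mathbb R\phi_1$, and that $\mathcal F_{c_0V}(\hat c,0)\phi_1$ is not in its range. Then a curve of zeros with $V=t\phi_1+o(t)$ issues from $(\hat c,0)$.

Let $\mathcal F$ be the left-hand side of (5.1), acting on continuous functions that are even in $\vartheta$, and let $\phi_1=\phi(r)\cos\vartheta$. Then $\mathcal F_V(\hat c,0)=K_B-\kappa$ and $\mathcal F_{c_0V}(\hat c,0)\phi_1=g'''(\hat c)\phi_1$, so the theorem applies. The regularity follows from $c_0+V=u_-(g'(c_0)-K_BV)$. ∎

**Theorem 5.2.** *Let Assumption A hold on a disc $\Omega\subset\mathbb R^2$, let $L>(2/p-1)\alpha$, and let $b\in[u_I,\infty]$ be constant. Then there are a radial $y_d\in H_0^1(\Omega)$, a feasible $u_0\in L^\infty(\Omega)$, a non-radial $u^*$ and $\delta>0$ such that all subproblems (1.1) have unique solutions and*
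$$\|u_k-\mathcal R_{\delta\log(k+1)}u^*\|_{L^2}\to0 .$$
*In particular, neither $(u_k)$ nor $(Su_k)$ converges weakly. Moreover, $0<u_k<u_I$ on a fixed annulus for all $k$.*

*Proof.* In this proof the iterates are indexed from $k=1$. For a sequence $e$ tending to zero in a normed space, put
$$\|e\|_*:=\sup_{k\ge1}k^2\|e_k-e_{k+1}\|,\qquad\text{so that}\quad\|e_k\|\le2\|e\|_*/k .$$
Functions on $B$ carry the maximum norm. Let $\Pi$ be the $L^2(B)$-orthogonal projection onto $Y$. We apply Section 3 with $z_*:=g'(\hat c)$ and any $b_1\in(\hat c,u_I)$.

We first choose $\epsilon$ small, then a pair $(c_0,V)$ from Lemma 5.1 with $|c_0-\hat c|+\|V\|_{C(\bar B)}\le\epsilon^2$, and finally $\delta$ small. The constants $C$ do not depend on these choices. Put
$$V_k:=\mathcal R_{\delta\log k}V,\qquad\tau_k:=(L-K_B)(V_{k+1}-V_k),$$
$$\delta_1:=\|\tau\|_*+\|\Pi\tau\|_*+\sup_kk\|V_{k+1}-V_k\| .$$
Since $V\in C^2(\bar B)$, we have $\delta_1\to0$ as $\delta\to0$.

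*Step 1: the equation on $B$.* Fix a circle $\{r=r_1\}\subset\Omega\setminus\bar B$ with $r_1>0$. By Lemma 5.1 we can identify $Y$ with $\mathbb R^2$ in such a way that
$$\Pi K\rho=\int_\Omega\rho\,\mathbf k\,dx,\qquad\mathbf k=\frac{\Psi(r)}{\Psi(r_1)}(\cos\vartheta,\sin\vartheta).$$
Choose four disjoint closed discs $D_l^\pm\subset\Omega\setminus\bar B$, $l=1,2$, on which $\mathbf k$ is within $\epsilon$ of $\pm$ the $l$-th unit vector. Let $D$ be their union.

Take a radial $z^0\in C_c^\infty(\Omega)$ with $0\le z^0\le g'(c_0)$ and $z^0=g'(c_0)$ on $B\cup D$. Put $y_d:=c_0S\chi_B-\Delta z^0$. We look for iterates
$$u_k=(c_0+V_k+e_k)\chi_B+\rho_k,$$
where $e_k\in C(\bar B)$, $\Pi e_k=0$, and $\rho_k$ is supported in $D$. Then
$$-\nabla f(u_k)=z^0-K(V_k+e_k+\rho_k). \tag{5.2}$$
Put $\mathcal N(v):=g'(c_0+v)+\kappa v$ and $n_k(e):=\mathcal N(V_{k+1}+e_{k+1})-\mathcal N(V_{k+1})$. Every $V_k$ solves (5.1). So the equation $H(u_{k+1})=Lu_k-\nabla f(u_k)$ on $B$ becomes
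$$(L-\kappa)e_{k+1}-(L-K_B)e_k+n_k(e)+\tau_k+K\rho_k=0 . \tag{5.3}$$

*Step 2: the source.* Let $\mathcal Z$ be the set of pairs $(y,z)$, where $y$ is a null sequence in $\mathbb R^2$ with $\|y\|_*\le2\delta_1$, and $z$ is a sequence in $C(D)$ with
$$|z_k-z_*|\le\epsilon,\qquad|z_{k+1}-z_k|\le\epsilon/k,\qquad\operatorname{Lip}(z_k)\le C_0 .$$
Here $C_0$ bounds the Lipschitz constant of $K\rho$ on $D$ for $|\rho|\le u_I$. The set $\mathcal Z$ is nonempty, convex, and compact in the product topology.

Let $(y,z)\in\mathcal Z$, and let $\pi_{i,m}$ be the coefficients of $\pi_i$ from Lemma 3.2. For $i=1,2$ and $j\ge1$ put
$$\nu^{i,j}:=\sum_{m\ge0}\pi_{i,m}(y_{j+m}-y_{j+m+1})\in\mathbb R^2 .$$
Then $|\nu^{i,j}|\le C\delta_1/j^2$ and $\sum_i\sum_{j\ge k}\nu^{i,j}\sigma^i_{j-k}=y_k-y_{k+1}$.

For each component $\nu^{i,j}_l$, take a set of measure $|\nu_l^{i,j}|$ in $D_l^+$ or $D_l^-$, according to its sign. We use disjoint consecutive slices, ordered by $j$ and then by $i$; they fit if $\delta$ is small. On such a set let $\rho_k(x):=w_k^{i,j}(x)$, computed from $(z_k(x))_k$.

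The right-hand side of (3.2) is now at most $C\epsilon(1+j-k)\lambda^{j-k}+C\epsilon/k$. Multiplying by $C\delta_1/j^2$ and summing over $j\ge k$ gives $C\epsilon\delta_1/k^2$. Together with the choice of the discs, this yields
$$\|\rho\|_*\le C\delta_1\ \text{ in }L^1(\Omega),\qquad\|\Pi K\rho-y\|_*\le C\epsilon\delta_1 . \tag{5.4}$$
The sequence $\rho$ depends continuously on $(y,z)$ in the norm $\sup_k\|\rho_k\|_{L^1}$, because the sets with $j\ge N$ have total measure at most $C\delta_1/N$.

*Step 3: the component in $\ker\Pi$.* On $\ker\Pi\subset C(\bar B)$, the spectrum of $K_B$ is a compact subset of $[0,L_f]\setminus\{\kappa\}$. So $(L-K_B)/(L-\kappa)$ has no spectrum on the unit circle. Consider the linear equation $(L-\kappa)e_{k+1}-(L-K_B)e_k=\xi_k$, with $\xi_k:=0$ for $k\le0$. We solve forward on the stable subspace and backward on the unstable one. This gives a solution operator $\mathcal S$, which is a convolution with an exponentially decaying kernel. It is bounded both in $\|\cdot\|_*$ and in the supremum norm.

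Let $\|e\|_*\le\epsilon$ and $\delta_1\le\epsilon$. Then $n_k(e)$ is $e_{k+1}$ times a mean value of $\mathcal N'$. This factor is at most $C\epsilon$ in modulus, and it changes by at most $C\epsilon/k$ from $k$ to $k+1$. Hence $\|n(e)\|_*\le C\epsilon\|e\|_*$, and $n$ is $C\epsilon$-Lipschitz in the supremum norm. Therefore
$$e\mapsto-\mathcal S(I-\Pi)\big(n(e)+\tau+K\rho\big)$$
maps a ball $\|e\|_*\le C\delta_1$ into itself. It is a contraction for the supremum norm, in which this ball is complete. Its fixed point $e$ depends continuously on $(y,z)$ and solves the $\ker\Pi$-component of (5.3).

*Step 4: the fixed point.* Map $(y,z)$ to $(y',z')$, where
$$y':=y-\Pi K\rho-\Pi\big(n(e)+\tau\big)$$
and $z_k'$ is the right-hand side of (5.2), restricted to $D$. By (5.4), $\|y'\|_*\le\delta_1+C\epsilon\delta_1\le2\delta_1$. Also $|z_k'-z_*|\le C(\epsilon^2+\delta_1)$ and $|z'_{k+1}-z'_k|\le C\delta_1/k$. So we have a continuous self-map of $\mathcal Z$. At a fixed point, the $Y$-component of (5.3) holds as well, and $z_k=-\nabla f(u_k)$ on $D$.

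On $B$ we have $a<u_k<u_I\le b$, so (5.3) and Lemma 2.2 show that $(u_k(x))_k$ is a trajectory. On the slices this follows from Lemma 3.1. Elsewhere $u_k=0$ and $|\nabla f(u_k)|\le z_*+\epsilon<H(a)$. Thus $(u_k)$ is the unique sequence of iterates, and the asserted asymptotics hold with $u^*:=(c_0+V)\chi_B$.

The angles $\delta\log k$ tend to infinity with vanishing increments, so every rotation of $u^*$ is a limit point. Since $u^*$ is not radial and $S$ is injective, neither the controls nor the states converge weakly. ∎

**Remark 5.3.** The last statement of Theorem 5.2 shows that the decay of $|\{0<|u_k|<u_I\}|$ observed in [7, Section 6] does not hold in general. The parameters of that experiment are $\alpha=0.001$, $\beta=0.01$, $p=0.9$, $b=6$, with initial trial value $L=0.005$. They satisfy the assumptions of Theorem 5.2 on a disc of diameter one.
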